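# Group selection and shrinkage under concurvity: Local search for sparse additive models with reversible covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for computable estimators of sparse additive models have depended on compatibility conditions, which break down when the covariates are strongly dependent. We remove these conditions for covariates obtained by sampling a stationary, reversible, continuous-time Markov process at unknown times, possibly through noise. Transformations of Gaussian processes with completely monotone autocorrelation are also covered. We work with Gaussian errors and one function space common to the covariates. Every point of bounded norm that is locally optimal for suitably tuned group subset selection with shrinkage, under changes to two groups at a time, satisfies an oracle inequality with leading constant one. No constant depends on the process or the sampling times. For $s$ components in a Sobolev ball of order $\alpha$, a warm-started local search reaches such a point by solving polynomially many convex programs. It attains the minimax rate $sn^{-2\alpha/(2\alpha+1)}$ up to a factor $\log^2(2s)$, provided $s^2\log^4(2s)\log p\lesssim n^{1/(2\alpha+1)}$. Changing one group at a time can leave an error as large as the square root of this rate.

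## 1 Introduction

Sparse additive models describe a response through a few univariate functions of many candidate covariates (Ravikumar et al. 2009). Often the covariates are successive readings of one process, such as lags of an economic series or points on a finely sampled curve. A function of one covariate is then nearly a function of its neighbors. This nonparametric form of collinearity is called concurvity (Buja et al. 1989).

Given $n$ observations of a response $y$ and covariates $x_1,\ldots,x_p$, group subset selection with shrinkage (Thompson and Vahid 2021; Hazimeh et al. 2023) fits functions $\nu_k$ by solving

$$
\min_{\nu}\ \Big\|y-\sum_k\nu_k(x_k)\Big\|_n^2+\sum_k\lambda_{0k}1(\nu_k\neq0)+\sum_k\lambda_{1k}J_k(\nu_k),\tag{1.1}
$$

where $\|\cdot\|_n$ is the empirical norm and $J_k$ measures size or roughness. Global minimizers of (1.1) predict well whatever the dependence among the covariates, but the problem is combinatorial. Thompson and Vahid (2021) therefore use coordinate descent and local search, and report good results on an autoregressive Gaussian copula with correlation $0.9$. As they point out, their error bounds do not cover the points that these algorithms return.

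Convex estimators can be computed, but their guarantees deteriorate under concurvity. With $s$ components of smoothness $\alpha$, the minimax squared error is of order

$$
sn^{-2\alpha/(2\alpha+1)}+\frac{s\log(p/s)}{n}\tag{1.2}
$$

for independent covariates (Raskutti et al. 2012). Comparable bounds for dependent covariates assume a compatibility or restricted eigenvalue condition (Meier et al. 2009; Koltchinskii and Yuan 2010; Tan and Zhang 2019). For a Gaussian copula, Guo and Zhang (2022) control the relevant constant by the smallest eigenvalue of the latent correlation matrix, which vanishes as the autocorrelation approaches one. Without such a condition, the polynomial-time guarantees known to us for $p\gg n$ decay no faster than $n^{-1/2}$.

This paper shows that local search on (1.1) needs no such condition for a large nonparametric class of designs. The class contains every stationary reversible Markov process in continuous time, noisy observations of such processes, and some long-memory processes. The algorithm is told neither the process nor the order of the covariates. We prove three main results.

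1. Every point of bounded norm that is optimal on its active set, and that cannot be improved by changing two groups, satisfies an oracle inequality with leading constant one. The remainder is of order $\log^2(2s)$ times the oracle's penalty (Theorem 1).
2. If the regression function has a sufficiently good sparse approximation, local search along a decreasing sequence of penalties reaches such a point in a controlled number of moves (Theorem 2).
3. For Sobolev components, the output attains the first term of (1.2) up to a factor $\log^2(2s)$. A second term is of order $\log(p)/n$ times a polynomial in $s$. On the autoregressive Gaussian copula, linear components contribute only to the second term, uniformly over the autocorrelation in $[0,1)$ (Theorem 3).

The closest earlier work is Kelner et al. (2021), who obtain fast rates without eigenvalue conditions for *linear* regression when the precision matrix is supported on a known graph of small treewidth. Their leading example, a random walk, was also studied by Koltchinskii and Minsker (2014). Other linear results allow a few outlying eigenvalues (Kelner et al. 2023) or assume a random support (Chandrasekaran et al. 2025). The graphical approach does not transfer to additive models. A spline space is rarely preserved by conditional expectation, so the expanded design need not have a sparse precision matrix even when the covariates form a Markov chain. Existing guarantees for local search assume independent predictors (Gamarnik and Zadik 2017) or restricted strong convexity (Fujii 2020).

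Our proof writes the covariance of additive functions as an operator-valued mixture of scalar autoregressive covariances. This spectral representation is standard for reversible processes (Kipnis and Varadhan 1986). We then split the estimation error into pieces involving two covariates each, using the hierarchical basis of numerical analysis (Yserentant 1986), a relative of the Haar preconditioner of Kelner et al. (2021). The key point is that one splitting is stable for all autocorrelations at once. It therefore survives the mixture and applies to any function space.

### 1.1 Organization

Section 2 defines the estimator and the algorithms. Section 3 states the assumptions and error bounds. Section 4 discusses limitations. All proofs are in the appendices.

## 2 Computation

### 2.1 Problem formulation

There are $g\ge2$ groups. Group $k$ consists of a covariate $x_k$ and a linear space $\mathcal F_k$ of bounded measurable functions of it, with a norm $J_k$. A covariate may appear in more than one group. The space may be spanned by finitely many splines, as in Thompson and Vahid (2021), or be infinite-dimensional.

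For a tuple $\nu=(\nu_1,\ldots,\nu_g)$ with $\nu_k\in\mathcal F_k$, write

$$
f_\nu(x):=\sum_k\nu_k(x_k),\qquad \operatorname{gs}(\nu):=\{k:\nu_k\ne0\},\qquad J(\nu):=\sum_kJ_k(\nu_k).
$$

Let $\langle\cdot,\cdot\rangle_n$ be the inner product that averages over the sample. The objective in (1.1) is $F=L+R$ with $R=R_0+R_1$, where

$$
L(\nu):=\|y-f_\nu\|_n^2,\qquad R_0(\nu):=\sum_{k\in\operatorname{gs}(\nu)}\lambda_{0k},\qquad R_1(\nu):=\sum_k\lambda_{1k}J_k(\nu_k).
$$

Both $R_0$ and $R_1$ are subadditive. Throughout, $\eta:=\min_k\lambda_{0k}/2$ serves as a numerical tolerance.

### 2.2 Local search

Our notion of local optimality descends from those of Hazimeh and Mazumder (2020) and Thompson and Vahid (2021).

**Definition 1.** A tuple $\hat\nu$ is a *pairwise minimum point* of $F$ if

- (a) $L(\hat\nu)+R_1(\hat\nu)\le L(\nu)+R_1(\nu)+\eta$ whenever $\operatorname{gs}(\nu)\subseteq\operatorname{gs}(\hat\nu)$; and
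- (b) $F(\hat\nu)\le F(\nu)+\eta$ whenever $\nu$ differs from $\hat\nu$ in at most two groups.

Condition (a) is approximate stationarity. Condition (b) corresponds to the local search of Thompson and Vahid (2021, Definition 3) with subset size two. It matters that one of the two groups may be an active group that is re-estimated, which their displayed neighborhood permits.

> **Algorithm 1 (local search).** From a given $\nu$, repeat the following steps.
>
> 1. Minimize $L+R_1$ to accuracy $\eta/2$ over tuples supported on $\operatorname{gs}(\nu)$.
> 2. For each pair of groups, minimize $F$ to accuracy $\eta/2$ over tuples that agree with $\nu$ outside the pair.
> 3. If one of these candidates lowers $F$ by more than $\eta/2$, move to it. Otherwise return $\nu$.

The output is a pairwise minimum point. Each pair requires three convex programs, one for each nonempty subset of it, so a pass requires $O(g^2)$ convex programs. When the $\mathcal F_k$ are reproducing kernel Hilbert spaces, the representer theorem reduces each to a second-order cone program in $O(ng)$ variables.

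### 2.3 Regularization sequence

Let $F_\tau:=L+\tau R$, which has tolerance $\tau\eta$.

> **Algorithm 2 (warm starts).** Let $K$ be the least nonnegative integer with $2^K\eta\ge\|y\|_n^2$, and set $\nu^{(K)}=0$. For $i=K-1,\ldots,0$, obtain $\nu^{(i)}$ by running Algorithm 1 on $F_{2^i}$ from $\nu^{(i+1)}$. Return $\nu^{(0)}$.

The objective is nonnegative, so zero is a pairwise minimum point of $F_{2^K}$.

## 3 Error bounds

### 3.1 Setup

We observe $n$ independent copies of $(x,y)$, where

$$
y=f^0(x)+\varepsilon
$$

and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$. The function $f^0$ need not be additive. We write $\|f\|^2:=\operatorname E f(x)^2$ and use the convention $0^0=1$.

A *spectral measure* on a space $\mathcal F$ assigns a symmetric positive semidefinite bilinear form $M(E)[\cdot,\cdot]$ to each Borel set $E\subseteq[0,1]$, in such a way that $M(\cdot)[h,h']$ is a finite signed measure for all $h,h'\in\mathcal F$.

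**Assumption 1.** The groups are partitioned into *series*. Groups in one series share a space, a norm, and tuning parameters. Each series $\mathcal I$ has distinct real times $(t_k)_{k\in\mathcal I}$ and a spectral measure $M_{\mathcal I}$. For some $\kappa\ge1$, the form

$$
Q(\theta):=\sum_{\mathcal I}\sum_{k,l\in\mathcal I}\int_{[0,1]}\rho^{|t_k-t_l|}M_{\mathcal I}(d\rho)[\theta_k,\theta_l]
$$

satisfies $Q(\theta)\le\kappa\|f_\theta\|^2$ for all $\theta$. It also satisfies $\|f_\theta\|^2\le Q(\theta)$ when $\theta$ is supported on at most two groups of one series.

If each group is its own series, one can take $Q(\theta)=\sum_k\|\theta_k\|^2$ and recover a classical eigenvalue condition. Within a series, however, the dependence can be arbitrarily strong at no cost in $\kappa$.

**Proposition 1.** *Assumption 1 holds in the following cases, for any distinct times.*

*(a) Let $x_k=\psi(Z_{t_k},\xi_k)$, where $\psi$ is measurable and the $\xi_k$ are iid and independent of $Z$. Let $Z$ be a stationary reversible Markov process on any state space. Suppose it runs in continuous time with a strongly continuous semigroup on $L^2$, or in discrete time with a positive semidefinite transition operator. Then any common space gives one series with $\kappa=1$.*

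*(b) Let $x_k=\psi(z_{t_k})$, where $z$ is a stationary standard Gaussian process with autocorrelation $\int\rho^{|t|}m(d\rho)$ for a probability measure $m$ on $[0,1]$. Then any common space gives one series with $\kappa=1$.*

*(c) Let $x_j=2\Phi(z_j)-1$, where $z\sim\mathcal N(0,\Sigma)$ and $\Sigma_{ij}=\rho^{|t_i-t_j|}$ with $\rho\in[0,1)$. Give each covariate a linear group $\{\beta x_j:\beta\in\mathbb R\}$ and a nonlinear group. Let the nonlinear groups share a space of functions $h$ with $\operatorname Eh(x_j)=\operatorname E[z_jh(x_j)]=0$. Then the linear and nonlinear groups form two series with $\kappa=6$.*

Appendix A.1 gives the proof. Case (a) includes hidden Markov models and conditionally iid covariates. Case (b) includes long-memory autocorrelations such as $(1+|t|)^{-1/2}$. Case (c) is the covariate model in the simulations of Thompson and Vahid (2021), apart from their sample-based rescaling. Its two moment conditions only fix how a centered function is divided into linear and nonlinear parts.

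The second assumption concerns the function spaces alone.

**Assumption 2.** There are $\alpha>1/2$, $a\ge1$, integers $d_k\ge1$, and numbers $b_k\ge0$ such that the following hold for each $k$.

- (i) Every $h\in\mathcal F_k$ satisfies $\|h\|_\infty\le J_k(h)$. For $u\in(0,1]$, the unit ball of $J_k$ has a $u$-net in supremum norm of size at most $\exp(au^{-1/\alpha})$.
- (ii) For any $n$ sample points and any integer $j\ge0$, some subspace of $\mathbb R^n$ of dimension at most $2^jd_k$ lies within $\|\cdot\|_n$-distance $b_k2^{-\alpha j}J_k(h)$ of every $h\in\mathcal F_k$.

A $d$-dimensional space whose norm dominates the supremum norm qualifies with $d_k=d$, $b_k=0$, and $a$ of order $d$.

A *Sobolev group* is a closed subspace of the Sobolev space of integer order $\alpha\ge1$ on $[-1,1]$, with norm

$$
J_k(h)=c_\alpha\Big(\int h^2+\int(h^{(\alpha)})^2\Big)^{1/2}.
$$

Here $c_\alpha\ge1$ is chosen so that $\|h\|_\infty\le J_k(h)$. For every integer $d\ge1$, such a group qualifies with $d_k=4\alpha d$, $b_k=d^{-\alpha}$, and $a$ depending only on $\alpha$ (Appendix B.3).

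### 3.2 Bound for pairwise minimum points

Fix $\delta\in(0,1]$ and a radius $V>0$. Put

$$
\Lambda:=\log(4g/\delta),\qquad \ell_s:=\lceil\log_2(s+1)\rceil .
$$

For $s\ge1$, let $\mathcal V(s)$ be the set of tuples with $|\operatorname{gs}(\nu)|\le s$ and $J(\nu)\le V$. Define

$$
\Delta_s(\nu):=\|f^0-f_\nu\|_n^2+\kappa\ell_s^2\,[R(\nu)+\eta].
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are constants $C_0$ and $C$, depending only on $\alpha$, with the following property. Suppose that*

$$
\lambda_{0k}\ge C_0\kappa\,\frac{\sigma^2(d_k+\Lambda)+V^2(a+\Lambda)}{n},\qquad
\lambda_{1k}\ge C_0\kappa\,\sigma b_k\sqrt{\frac{d_k+\Lambda}{n}}\tag{3.1}
$$

*for all $k$. Then, with probability at least $1-\delta$, every pairwise minimum point $\hat\nu$ with $J(\hat\nu)\le V$ satisfies*

$$
\|f^0-f_{\hat\nu}\|_n^2\le\|f^0-f_\nu\|_n^2+C\kappa\ell_s^2\,[R(\nu)+\eta]\tag{3.2}
$$

*and $R(\hat\nu)\le C\kappa\Delta_s(\nu)$ for all $s\ge1$ and $\nu\in\mathcal V(s)$. If $f^0=f_\nu$ for such a $\nu$, then also $\|f^0-f_{\hat\nu}\|^2\le C\Delta_s(\nu)$.*

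The proof is in Appendix B.1. Optimality under additions shows that the residual is nearly orthogonal to the estimation error. As in Das and Kempe (2011) and Kelner et al. (2023), the task is to express that error economically through directions the algorithm can try. Optimality under merging a component into an active neighbor then bounds the number of selected groups.

For $d$-dimensional groups with $\kappa=1$ and the smallest parameters allowed by (3.1), the remainder in (3.2) is of order

$$
\ell_s^2(\sigma^2+V^2)\,\frac{s(d+\Lambda)}{n}.
$$

This has the form of the bound that Thompson and Vahid (2021, Theorem 3) prove for global minimizers. The main differences are the factor $\ell_s^2$ and the term $V^2$. The latter enters because differences between nearby covariates may be driven by rare jumps, about which we assume nothing.

### 3.3 Bound for the algorithm

Warm starts keep the iterates inside the ball where Theorem 1 applies.

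**Theorem 2.** *Under the conditions of Theorem 1, the following holds on the same event, for constants $C_2\ge1$ and $C$ depending only on $\alpha$. Suppose that some $\nu\in\mathcal V(s)$ satisfies*

$$
C_2\kappa\Delta_s(\nu)\le V\min_k\lambda_{1k}.\tag{3.3}
$$

*Then Algorithm 2 returns a pairwise minimum point $\hat\nu$ of $F$ with $J(\hat\nu)\le V$. It makes at most $C\kappa\Delta_s(\nu)/\eta$ moves in each of its $K$ stages.*

The proof in Appendix B.2 is a path-following argument in the spirit of Wang et al. (2014). Condition (3.3) gives shrinkage a computational role, since it is the shrinkage penalty that confines the search.

### 3.4 Rates for semiparametric additive models

Now let every group be either a Sobolev group or a *linear group* $\{\beta x:\beta\in\mathbb R\}$ on $[-1,1]$ with norm $|\beta|$. Suppose that $f^0=f_{\nu^0}$, where $\nu^0$ has at most $s_1$ active linear groups and at most $s_2$ active Sobolev groups, each of norm at most $W>0$. Take $s_1=0$ if there are no linear groups, and let $s:=s_1+s_2\ge1$. Define

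$$
\zeta_{\rm np}:=W^{2/(2\alpha+1)}\Big(\frac{\sigma^2}{n}\Big)^{2\alpha/(2\alpha+1)},\qquad
\zeta_{\rm sel}:=(\sigma^2+\ell_s^4s^2W^2)\frac{\Lambda}{n}.
$$

Use the following tuning parameters.

| Group | $\lambda_{0k}$ | $\lambda_{1k}$ |
|---|---|---|
| Linear | $C_3\zeta_{\rm sel}$ | $C_3(s_2\zeta_{\rm np}/s+\zeta_{\rm sel})/W$ |
| Sobolev | $C_3(\zeta_{\rm np}+\zeta_{\rm sel})$ | $C_3(\zeta_{\rm np}+\zeta_{\rm sel})/W$ |

**Theorem 3.** *In this setting, let Assumption 1 hold. There are constants $C_3$ and $C$, depending only on $\alpha$ and $\kappa$, such that with probability at least $1-\delta$ the output of Algorithm 2 satisfies*

$$
\|f^0-f_{\hat\nu}\|^2+\|f^0-f_{\hat\nu}\|_n^2\le C\ell_s^2\,(s_2\zeta_{\rm np}+s\zeta_{\rm sel}).\tag{3.4}
$$

*On the same event, it selects at most $C\ell_s^2s$ Sobolev groups and solves at most $Cg^2\ell_s^2sn\log(2n)$ convex programs.*

Appendix B.3 gives the proof. Take one Sobolev group per covariate, and fix $\sigma$, $W$, and $\delta$. If $s^2\ell_s^4\log p\lesssim n^{1/(2\alpha+1)}$, then (3.4) becomes

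$$
\|f^0-f_{\hat\nu}\|^2\lesssim\log^2(2s)\,sn^{-2\alpha/(2\alpha+1)},
$$

uniformly over all designs in Proposition 1(a) and (b) with values in $[-1,1]$. These include independent uniform covariates, for which (1.2) is a lower bound on the minimax risk (Raskutti et al. 2012). The rate is therefore minimax over this class of designs up to $\log^2(2s)$, and up to a constant when $s$ is bounded. For the Gaussian copula in Proposition 1(c), only the $s_2$ nonlinear components incur the nonparametric term, however close $\rho$ is to one.

### 3.5 Comparison with single-group moves

Moves on two groups are needed, even with two covariates.

**Proposition 2.** *Let $g=2$ and $\sigma=1$. Let both groups use a space on $[-1,1]$ that satisfies Assumption 2 and contains the identity function. Let $\lambda_0\le1$ and $\lambda_1$ satisfy (3.1) with $\kappa=1$ and $C_0$ sufficiently large. There is a design as in Proposition 1(a) for which $f^0=x_1-x_2$ has $\|f^0\|^2=\sqrt{\lambda_0}/3$ and, with probability at least $0.9$:*

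- *no change to a single group improves on $\nu=0$ in (1.1); and*
- *$\nu=0$ minimizes the convex objective $L(\nu)+2\sqrt{\lambda_0}\sum_k\|\nu_k\|_n+R_1(\nu)$.*

The proof is in Appendix B.4. For Sobolev groups with $\lambda_0\asymp\lambda_1\asymp n^{-2\alpha/(2\alpha+1)}$, the zero fit has squared error of order $n^{-\alpha/(2\alpha+1)}$, the square root of the rate in Theorem 3. The convex objective is the doubly penalized criterion of Koltchinskii and Yuan (2010) and Tan and Zhang (2019), at the order of tuning used in their theory. We make no claim about other tunings. Zhang et al. (2017) give related lower bounds for separable penalties in linear regression.

## 4 Concluding remarks

For reversible covariates, group selection with shrinkage tolerates arbitrarily strong concurvity without being optimized globally. Moves on two groups give the nonparametric minimax rate up to $\log^2(2s)$ in the regime of Section 3.4, while moves on one group can fail.

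The results have several limits. We do not know whether the factor $\log^2(2s)$ is necessary. The second term of (3.4) has a worse dependence on $s$ than the second term of (1.2). The tuning uses the smoothness and bounds on the sparsity, roughness, noise level, and $\kappa$. Finally, the proof uses a one-dimensional time index and square loss, so it does not cover general spatial designs or classification.

## Appendix A Dependence

### A.1 Proof of Proposition 1

In (a) and (b) we construct a spectral measure for which $Q(\theta)=\|f_\theta\|^2$.

(a) The transition operators are self-adjoint positive semidefinite contractions. By the spectral theorem, the operator for lag $t$ equals $\int_{[0,1]}\rho^t\,\mathsf E(d\rho)$ for a projection-valued measure $\mathsf E$. Put $\bar h(z):=\operatorname Eh(\psi(z,\xi_1))$. Take

$$
M(d\rho)[h,h']=\langle\bar h,\mathsf E(d\rho)\bar h'\rangle,
$$

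and add an atom at $\rho=0$ equal to $\operatorname E\operatorname{Cov}(h(x_1),h'(x_1)\mid Z_{t_1})$. The atom contributes only when $k=l$. Hence $\int\rho^{|t_k-t_l|}M(d\rho)[h,h']=\operatorname E[h(x_k)h'(x_l)]$ for all $k,l$.

(b) Let $\hat h_j$ be the coefficients of $h\circ\psi$ in the orthonormal Hermite basis. Let $m_j$ be the law of a product of $j$ independent draws from $m$, with $m_0$ the point mass at one. Mehler's formula gives

$$
\operatorname E[h(x_k)h'(x_l)]=\sum_{j\ge0}\hat h_j\hat h'_j\int\rho^{|t_k-t_l|}m_j(d\rho).
$$

Take $M[h,h']=\sum_j\hat h_j\hat h'_jm_j$.

(c) Write $f_\theta=f_{\rm lin}+f_{\rm nl}$, where $f_{\rm lin}=\sum_i\beta_i\psi(z_i)$ and $\psi=2\Phi-1$. By (b), the form $Q(\theta)=\|f_{\rm lin}\|^2+\|f_{\rm nl}\|^2$ has the required representation. It equals $\|f_\theta\|^2$ on each series.

The moment conditions make $f_{\rm nl}$ orthogonal to every $z_i$. Since $\hat\psi_1=\pi^{-1/2}$, projecting onto the span of the $z_i$ gives $\|f_\theta\|^2\ge\beta^\top\Sigma\beta/\pi$.

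The kernel $e^{-j\mu|t|}$ has spectral density $j\mu/[\pi(j^2\mu^2+\omega^2)]$, which is at most $j$ times that of $e^{-\mu|t|}$ for $j\ge1$. The entrywise powers of $\Sigma$ therefore satisfy $\Sigma^{\circ j}\preceq j\Sigma$. This is trivial when $\rho=0$. Consequently,

$$
\|f_{\rm lin}\|^2\le\sum_{j\ge1}j\hat\psi_j^2\,\beta^\top\Sigma\beta
=\operatorname E[\psi'(z_1)^2]\,\beta^\top\Sigma\beta
=\frac{2}{\pi\sqrt3}\beta^\top\Sigma\beta\le\frac2{\sqrt3}\|f_\theta\|^2 .
$$

So $\|f_{\rm lin}\|\le1.1\|f_\theta\|$ and $\|f_{\rm nl}\|\le2.1\|f_\theta\|$, which gives $Q(\theta)\le6\|f_\theta\|^2$. ∎

### A.2 Splitting into pairs

Fix times $t_1<\cdots<t_m$ and $\rho=e^{-\mu}\in(0,1)$. For $\beta\in\mathbb R^m$, let

$$
q_\rho(\beta):=\sum_{i,j}\rho^{|t_i-t_j|}\beta_i\beta_j.
$$

A *hat* $\phi_v$ has a peak $t_v$ and an open base $(t_v^-,t_v^+)$ containing the peak. It equals one at the peak, decreases linearly to zero at each finite endpoint, and vanishes outside the base. On a side where the endpoint is infinite, it stays equal to one. Let $w_v\ge1$ be the number of times $t_i$ in the base, and define $H_v\in(0,\infty]$ by

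$$
\frac1{H_v}:=\int(\phi_v')^2=\frac1{t_v-t_v^-}+\frac1{t_v^+-t_v}.
$$

**Lemma 1.** *For hats with disjoint bases, the numbers $G_v:=\sum_i\phi_v(t_i)\beta_i$ satisfy*

$$
\sum_v\frac{\min(2\mu H_v,1)}{w_v}\,G_v^2\le2q_\rho(\beta).
$$

*Proof.* Let $\Sigma$ be the matrix of $q_\rho$, and let $r_i=e^{-\mu(t_{i+1}-t_i)}$. Since $\Sigma$ is the covariance of a Gaussian Markov chain, every $z\in\mathbb R^m$ satisfies

$$
\begin{aligned}
z^\top\Sigma^{-1}z&=z_1^2+\sum_{i<m}\frac{(z_{i+1}-r_iz_i)^2}{1-r_i^2}\\
&=\frac{z_1^2+z_m^2}{2}+\sum_{i<m}\left[\frac{r_i(z_{i+1}-z_i)^2}{1-r_i^2}+\frac{1-r_i}{1+r_i}\cdot\frac{z_i^2+z_{i+1}^2}{2}\right].
\end{aligned}
$$

The inequality $\sinh u\ge u$ gives $r_i/(1-r_i^2)\le1/[2\mu(t_{i+1}-t_i)]$. Take $z_i=\phi(t_i)$ with $\phi=\sum_vc_v\phi_v$. Cauchy–Schwarz on each interval $(t_i,t_{i+1})$ and disjointness of the bases give

$$
z^\top\Sigma^{-1}z\le\frac1{2\mu}\int(\phi')^2+\sum_i\phi(t_i)^2\le\sum_vc_v^2N_v,
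\qquad N_v:=\frac1{2\mu H_v}+w_v .
$$

Therefore $(\sum_vc_vG_v)^2=(\beta^\top z)^2\le q_\rho(\beta)\sum_vc_v^2N_v$. Choosing $c_v=G_v/N_v$ yields $\sum_vG_v^2/N_v\le q_\rho(\beta)$. The claim follows from $N_v\le2w_v/\min(2\mu H_v,1)$. ∎

Write $he_k$ for the tuple with $h$ in position $k$ and zeros elsewhere. A *piece* is a tuple $u$ supported on at most two groups of one series. We write $\lambda_0(u)$ for the subset penalty parameter of that series.

**Lemma 2.** *Let Assumption 1 hold. Let $\theta=\nu-\hat\nu$, $\mathcal A=\operatorname{gs}(\hat\nu)$, and $\mathcal S=\operatorname{gs}(\nu)$, with $|\mathcal S|\le s$.*

*(a) There is a finite family $\mathcal U$ of pieces, with weights $w(u)\ge1$, such that $\theta-\sum_{u\in\mathcal U}u$ is supported on $\mathcal A$. Each piece has $J(u)\le2J(\nu)$, and*

$$
\sum_{u}\frac{Q(u)}{w(u)}\le4\ell_sQ(\theta),\qquad \sum_uR_1(u)\le2\ell_sR_1(\nu),
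$$

$$
\sum_u\lambda_0(u)w(u)\le2\ell_sR_0(\nu),\qquad\sum_u\lambda_0(u)\le2R_0(\nu).
$$

*(b) For $k\in\mathcal A\cup\mathcal S$, let $k'$ be a nearest other member of $\mathcal A\cup\mathcal S$ in the same series, with distance measured in time. Put $u_k=\theta_k(e_k-e_{k'})$, or $u_k=\theta_ke_k$ if there is no such member. Then $\sum_kQ(u_k)\le8Q(\theta)$.*

*Proof.* All the sums are additive over series, so consider one series, with the times of $\mathcal A\cup\mathcal S$.

*Reduction to scalars.* Every piece will be a linear function of $\theta$ whose scalar coefficients depend only on $\mathcal A$, $\mathcal S$, and the times. Each claimed inequality for $Q$ therefore has the form

$$
\sum_{k,l}\int B_{kl}(\rho)\,M(d\rho)[\theta_k,\theta_l]\ge0
$$

for a symmetric matrix $B(\rho)$ that is continuous on $[0,1]$. The corresponding inequality for $q_\rho$ and real vectors says that $B(\rho)$ is positive semidefinite. If this holds on $(0,1)$, it holds on $[0,1]$ by continuity.

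The matrix measure $(M[\theta_k,\theta_l])_{k,l}$ has a positive semidefinite density with respect to its trace. The trace of a product of two positive semidefinite matrices is nonnegative. It thus suffices to prove the inequalities for $q_\rho$ with $\rho\in(0,1)$.

*Construction for (a).* The times of $\mathcal A$ cut the line into open gaps, which contain all the times of $\mathcal S\setminus\mathcal A$. In each gap containing such times, choose a median one, $t_v$. Let $\phi_v$ be the hat with that peak and with the gap as its base. Repeat in the two subgaps on either side of $t_v$.

After at most $\ell_s$ levels, every member of $\mathcal S\setminus\mathcal A$ has been a peak exactly once. The bases at any one level are disjoint.

Put $G_v=\sum_i\phi_v(t_i)\theta_i$. For each finite endpoint $t_v^\pm$, belonging to group $v^\pm$ say, create the piece

$$
\pi_v^\pm G_v(e_v-e_{v^\pm}),\qquad \pi_v^\pm:=\frac{H_v}{|t_v-t_v^\pm|}.
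$$

These numbers sum to one, and they are the linear interpolation weights of $t_v$ when both endpoints are finite. If both endpoints are infinite, create the single piece $G_ve_v$. Give each piece the weight $w_v$.

*Support.* We claim that subtracting all the pieces created inside a gap moves each interior $\theta_i$ to the endpoints of that gap. It is divided by linear interpolation if both endpoints are finite, moved whole if only one is finite, and removed if neither is.

Apply the claim inductively to the two subgaps. Position $v$ then holds $\sum_i\phi_v(t_i)\theta_i=G_v$, and subtracting the pieces of $v$ clears that position. The composed weights are those claimed, because interpolation weights sum to one and reproduce affine functions. Hence $\theta-\sum_uu$ is supported on $\mathcal A$.

*Penalties.* A base contains no time of $\mathcal A$, so $\theta_i=\nu_i$ there. The pieces of $v$ therefore have total norm at most $2\sum_iJ_i(\nu_i)$, where the sum runs over the base. At each level, the weights $w_v$ sum to at most the number of members of $\mathcal S$ in the series. Each $v$ creates at most two pieces. These three facts give the bounds on $J(u)$ and on the three penalty sums.

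*Quadratic form.* In the scalar case,

$$
q_\rho\big(\pi_v^\pm G_v(e_v-e_{v^\pm})\big)=2(\pi_v^\pm)^2\big(1-e^{-\mu|t_v-t_v^\pm|}\big)G_v^2\le2\pi_v^\pm\min(\mu H_v,1)G_v^2 .
$$

So the pieces of $v$ contribute at most $2\min(\mu H_v,1)G_v^2$ in total. This also holds when $H_v=\infty$. By Lemma 1, the sum of $q_\rho(u)/w(u)$ over one level is at most $4q_\rho(\theta)$. Summing over levels proves (a).

*Proof of (b).* Give each $k$ the hat whose base extends to the adjacent times, or to infinity on a side where there is none. Then $w_k=1$ and $G_k=\theta_k$. Applying Lemma 1 separately to the odd and even positions gives

$$
\sum_k\min(2\mu H_k,1)\theta_k^2\le4q_\rho(\theta).
$$

Since $|t_k-t_{k'}|\le2H_k$, we have $q_\rho(u_k)\le2\min(2\mu H_k,1)\theta_k^2$. This remains true when $k$ has no neighbor. ∎

## Appendix B Error bounds

Unless stated otherwise, $C$ and $C_1$ depend only on $\alpha$, and $C$ may change between occurrences.

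### B.1 Proof of Theorem 1

We first prove two probabilistic lemmas, which hold for any covariate distribution. The first follows a device of Bellec et al. (2018), combining a bound at probability one half with Gaussian isoperimetry.

**Lemma 3.** *Under Assumption 2, with probability at least $1-\delta/3$, every $\theta$ satisfies*

$$
|\langle\varepsilon,f_\theta\rangle_n|\le C_1\sigma\Big(\sum_{k\in\operatorname{gs}(\theta)}\frac{d_k+\Lambda}{n}\Big)^{1/2}\|f_\theta\|_n+C_1\sigma\sum_kb_k\Big(\frac{d_k+\Lambda}{n}\Big)^{1/2}J_k(\theta_k).
$$

*Proof.* Condition on the covariates and fix a set $\mathcal B$ of $m\ge1$ groups. Let $E_{kj}$ be the subspaces in Assumption 2(ii). Let $\Pi$ be the orthogonal projection onto $\sum_{k\in\mathcal B}E_{k0}$. Let $\Pi_{kj}$ be the one onto $E_{kj}+E_{k,j+1}$, which has dimension at most $3\cdot2^jd_k$.

Put $z=(I-\Pi)\varepsilon$. For $k\in\mathcal B$ and $h\in\mathcal F_k$, telescoping the successive approximations of $h$ gives

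$$
|\langle z,h\rangle_n|\le2b_kJ_k(h)\sum_{j\ge0}2^{-\alpha j}\|\Pi_{kj}z\|_n.\tag{B.1}
$$

The vector $z$ is Gaussian with covariance at most $\sigma^2I$. By Gaussian concentration, the bound

$$
\|\Pi_{kj}z\|_n\le C\sigma\sqrt{2^j(d_k+\Lambda)/n}
$$

fails with probability at most $2^{-j}/(8g)$. These bounds therefore hold together with probability at least $3/4$. When they do, $\alpha>1/2$ implies

$$
|\langle z,h\rangle_n|\le C\sigma b_k\sqrt{(d_k+\Lambda)/n}\,J_k(h)\qquad(k\in\mathcal B,\ h\in\mathcal F_k).\tag{B.2}
$$

By Markov's inequality, $\|\Pi\varepsilon\|_n^2\le4\sigma^2\sum_{k\in\mathcal B}d_k/n$ with probability at least $3/4$.

Consider the $\|\cdot\|_n$-distance from $\varepsilon$ to the closed set of vectors satisfying (B.2). We have shown that its median is at most $2\sigma(\sum_{k\in\mathcal B}d_k/n)^{1/2}$. By isoperimetry, it exceeds this value by more than $\sigma(2m\Lambda/n)^{1/2}$ with probability at most $e^{-m\Lambda}$. A union bound over $\mathcal B$ costs $\sum_{m\ge1}g^me^{-m\Lambda}\le\delta/3$.

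Finally, take $\mathcal B=\operatorname{gs}(\theta)$ and write $\varepsilon$ as its nearest point in that set plus a remainder. Apply (B.2) to the first part and Cauchy–Schwarz to the second. ∎

The second lemma compares empirical and population norms one level set at a time, much as in Haviv and Regev (2017).

**Lemma 4.** *Under Assumption 2, with probability at least $1-\delta/3$, every $\theta$ satisfies*

$$
\|f_\theta\|^2\le C_1\|f_\theta\|_n^2+C_1|\operatorname{gs}(\theta)|\,J(\theta)^2\,\frac{a+\Lambda}{n},
$$

*as well as the same inequality with the two norms exchanged.*

*Proof.* By homogeneity, assume $J(\theta)=1$. If $\theta$ has $m$ active groups, then $f_\theta=\sum_{i=1}^mc_ih_i(x_{k_i})$ with $\sum_i|c_i|\le1$ and $J_{k_i}(h_i)\le1$. Cover the coefficient vector and each $h_i$ to accuracy $u/2$. This gives a $u$-net for these functions, in supremum norm, whose size has logarithm at most

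$$
m\log g+m\log(6/u)+ma(2/u)^{1/\alpha}\le Cm(a+\Lambda)u^{-1/\alpha}.
$$

Let $u_j=2^{-j}$ for $j\ge1$, and let $\mathcal N_{mj}$ be such a net of radius $u_j/4$. Put $\chi_{mj}=\log|\mathcal N_{mj}|+(m+j)\Lambda$. Write $P$ and $P_n$ for the population and empirical laws of $x$.

Consider the sets $E=\{|h|>u_j/2\}$ with $h\in\mathcal N_{mj}$. By Bernstein's inequality and a union bound, all of them satisfy

$$
P(E)\le2P_n(E)+4\chi_{mj}/n,\qquad P_n(E)\le2P(E)+4\chi_{mj}/n,
$$

except with probability at most $2\sum_{m,j\ge1}e^{-(m+j)\Lambda}\le\delta/3$.

For $f=f_\theta$ and a net point $h$ within distance $u_j/4$ of it,

$$
\{|f|>u_j\}\subseteq\{|h|>u_j/2\}\subseteq\{|f|>u_j/4\}.
$$

Since $|f|\le1$, we also have the pointwise bounds

$$
f^2\le4\sum_{j\ge1}u_j^2\,1(|f|>u_j),\qquad\sum_{j\ge1}u_j^2\,1(|f|>u_j/4)\le\tfrac{64}{3}f^2 .
$$

Combining the last three displays gives

$$
\|f\|^2\le C\|f\|_n^2+\frac Cn\sum_{j\ge1}u_j^2\chi_{mj},
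$$

and likewise with the norms exchanged. The sum is at most $Cm(a+\Lambda)$ because $1/\alpha<2$. ∎

**Proof of Theorem 1.** Work on the intersection of the two events, which does not depend on the tuning parameters. Let $c\in(0,1/176]$ be a small constant to be chosen, and put $\gamma=c/\kappa$. No constant $C$ below depends on $c$. For $C_0$ large enough in terms of $c$ and $C_1$, condition (3.1) turns the lemmas into

$$
2|\langle\varepsilon,f_\xi\rangle_n|\le\tfrac14\|f_\xi\|_n^2+\gamma R(\xi)\quad\text{for all }\xi,\tag{B.3}
$$

and

$$
\|f_\xi\|^2\le C_1\|f_\xi\|_n^2+\gamma R_0(\xi),\qquad\|f_\xi\|_n^2\le C_1\|f_\xi\|^2+\gamma R_0(\xi)\quad\text{if }J(\xi)\le2V.\tag{B.4}
$$

Fix $\hat\nu$ and $\nu$ as in the theorem, and use the notation of Lemma 2. Set

$$
r:=y-f_{\hat\nu},\qquad D:=\|f_\theta\|_n,\qquad T:=D^2+R_1(\hat\nu),\qquad \bar R:=R(\nu)+\eta .
$$

Assumption 1 and (B.4) give

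$$
Q(\theta)\le C_1\kappa D^2+c\,[R_0(\hat\nu)+R_0(\nu)].\tag{B.5}
$$

For any piece with $J(u)\le2V$, they also give

$$
\|f_u\|_n^2\le C_1Q(u)+2\gamma\lambda_0(u).\tag{B.6}
$$

*Step 1: the residual has small correlation with every piece.* Definition 1(b), applied to $\hat\nu+tu$ for real $t$, gives

$$
2t\langle r,f_u\rangle_n\le t^2\|f_u\|_n^2+2\lambda_0(u)+\eta+|t|R_1(u).
$$

Optimizing over $t$ and using $\eta\le\lambda_0(u)/2$ yields

$$
2|\langle r,f_u\rangle_n|\le\sqrt{10\lambda_0(u)}\,\|f_u\|_n+R_1(u).\tag{B.7}
$$

*Step 2: merging controls the active set.* Call $k\in\mathcal A$ *exceptional* if $k\in\mathcal S$ or if its neighbor $k'$ in Lemma 2(b) lies in $\mathcal S\setminus\mathcal A$. A point on a line is the nearest neighbor of at most two others. The exceptional groups therefore contribute at most $2R_0(\nu)$ to $R_0(\hat\nu)$.

For any other $k\in\mathcal A$, we have $\theta_k=-\hat\nu_k$. Adding $u_k$ to $\hat\nu$ deletes group $k$ and adds its function to the active group $k'$, if there is one. This lowers $R_0$ by at least $\lambda_{0k}$. By the triangle inequality, it does not raise $R_1$. Definition 1(b) and (B.7) then give

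$$
\frac{\lambda_{0k}}2\le\|f_{u_k}\|_n^2-2\langle r,f_{u_k}\rangle_n\le11\|f_{u_k}\|_n^2+\frac{\lambda_{0k}}4+2\lambda_{1k}J_k(\hat\nu_k).
$$

Using (B.6) and $88\gamma\le1/2$, we obtain

$$
\lambda_{0k}\le88C_1Q(u_k)+16\lambda_{1k}J_k(\hat\nu_k).
$$

Summing and applying Lemma 2(b) gives

$$
R_0(\hat\nu)\le2R_0(\nu)+CQ(\theta)+16R_1(\hat\nu).
$$

For small enough $c$, this combines with (B.5) to give

$$
R_0(\hat\nu)+Q(\theta)\le C(\kappa T+\bar R).\tag{B.8}
$$

*Step 3: additions control the correlation with $f_\theta$.* Take $\mathcal U$ from Lemma 2(a), and put

$$
U:=\sum_{u\in\mathcal U}\sqrt{\lambda_0(u)}\,\|f_u\|_n .
$$

By (B.6), Cauchy–Schwarz, Lemma 2(a), and (B.8),

$$
U\le\Big(\sum_u\lambda_0(u)w(u)\Big)^{1/2}\Big(C_1\sum_u\frac{Q(u)}{w(u)}\Big)^{1/2}+\sum_u\lambda_0(u)\le C\ell_s\sqrt{\bar R(\kappa T+\bar R)}.\tag{B.9}
$$

The remainder $\xi:=\theta-\sum_uu$ is supported on $\mathcal A$. Apply Definition 1(a) to $\hat\nu+t\xi$ with $t\in(0,1]$. Convexity of $R_1$ gives

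$$
2\langle r,f_\xi\rangle_n\le\frac\eta t+t\|f_\xi\|_n^2+R_1(\hat\nu+\xi)-R_1(\hat\nu).
$$

With $t=\min(1,\sqrt\eta/\|f_\xi\|_n)$, the first two terms total at most

$$
2\eta+2\sqrt\eta\,\|f_\xi\|_n\le2\eta+2\sqrt\eta\,D+2U.
$$

Also $\hat\nu+\xi=\nu-\sum_uu$, so $R_1(\hat\nu+\xi)\le(1+2\ell_s)R_1(\nu)$. Adding (B.7) for all $u\in\mathcal U$ gives

$$
2\langle r,f_\theta\rangle_n\le2\eta+2\sqrt\eta\,D+6U+5\ell_sR_1(\nu)-R_1(\hat\nu).\tag{B.10}
$$

*Step 4: conclusion.* Expanding the squares shows that

$$
X:=\|f^0-f_{\hat\nu}\|_n^2-\|f^0-f_\nu\|_n^2=2\langle r,f_\theta\rangle_n-2\langle\varepsilon,f_\theta\rangle_n-D^2 .
$$

By (B.8), $\gamma R(\theta)\le\gamma[R(\hat\nu)+R(\nu)]\le Cc(T+\bar R)$. Substituting (B.3), (B.9), and (B.10) therefore gives

$$
X+T\le C\ell_s\sqrt{\bar R(\kappa T+\bar R)}+\tfrac14T+Cc(T+\bar R).
$$

The first term on the right is at most $T/4+C\kappa\ell_s^2\bar R$. Choose $c$ so that the last term is at most $(T+\bar R)/4$. Then

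$$
X+\tfrac14T\le C\kappa\ell_s^2\bar R,
$$

which proves (3.2).

Since $X\ge-\|f^0-f_\nu\|_n^2$, the same inequality gives $T\le C\Delta_s(\nu)$. Then (B.8) gives $R(\hat\nu)\le C\kappa\Delta_s(\nu)$. If $f^0=f_\nu$, then (B.4) gives

$$
\|f^0-f_{\hat\nu}\|^2\le C_1D^2+\gamma R_0(\theta)\le C\Delta_s(\nu).\qquad∎
$$

### B.2 Proof of Theorem 2

Write $\Delta=\Delta_s(\nu)$ and argue by induction over the stages, starting from $\nu^{(K)}=0$. Let $\tau\ge1$, and suppose that $\nu'$ is a pairwise minimum point of $F_{2\tau}$ with $J(\nu')\le V$.

The multiplied tuning parameters still satisfy (3.1), and the event in Theorem 1 does not depend on them. Hence

$$
\|f^0-f_{\nu'}\|_n^2+2\tau R(\nu')\le C\kappa\tau\Delta .
$$

For any tuple $\xi$, apply (B.3) to $\xi-\nu'$. Using

$$
\|f_{\xi-\nu'}\|_n^2\le2\|f^0-f_\xi\|_n^2+2\|f^0-f_{\nu'}\|_n^2,
$$

we obtain

$$
\begin{aligned}
F_\tau(\xi)-F_\tau(\nu')&\ge\tfrac12\|f^0-f_\xi\|_n^2-\tfrac32\|f^0-f_{\nu'}\|_n^2+(\tau-\gamma)R(\xi)-(\tau+\gamma)R(\nu')\\
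&\ge\frac\tau2\,[R(\xi)-C_2\kappa\Delta]
\end{aligned}
$$

for a constant $C_2\ge1$.

Thus $F_\tau$ can fall by at most $\tau C_2\kappa\Delta/2$ during the stage. Each move lowers it by more than $\tau\eta/2$, so there are at most $C_2\kappa\Delta/\eta$ moves.

Every iterate $\xi$ has $F_\tau(\xi)\le F_\tau(\nu')$, and hence $R(\xi)\le C_2\kappa\Delta$. By (3.3), $J(\xi)\le V$. The stage therefore ends at a pairwise minimum point of $F_\tau$ inside the ball, which completes the induction. ∎

### B.3 Proof of Theorem 3

*Assumption 2.* Linear groups satisfy it with $d_k=1$ and $b_k=0$. For Sobolev groups, part (i) is the entropy bound of Birman and Solomjak (1967): the Sobolev unit ball has supremum-norm metric entropy $O(u^{-1/\alpha})$.

For part (ii), put $N=2^jd$. Cut $[-1,1]$ at the multiples of $1/N$ and at the empirical quantiles of orders $1/N,\ldots,(N-1)/N$. This gives at most $4N$ cells, taking half-open intervals and the point $\{1\}$. Each has length at most $1/N$, and its interior has empirical mass at most $1/N$.

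On each cell $I$, use the Taylor polynomial of degree $\alpha-1$ at the left endpoint. The error vanishes at that endpoint, and its square is at most $N^{1-2\alpha}\int_I(h^{(\alpha)})^2$ elsewhere in $I$. The squared empirical error is therefore at most $N^{-2\alpha}J_k(h)^2$. The approximants lie in a space of dimension at most $4\alpha N$, as required.

*Tuning conditions.* Choose

$$
d=\big\lceil(nW^2/\sigma^2)^{1/(2\alpha+1)}\big\rceil,\qquad V=4C_2\kappa^2\ell_s^2sW .
$$

Then $\nu^0\in\mathcal V(s)$. Moreover, $\sigma^2d/n\le\zeta_{\rm np}+\sigma^2/n$ and $W^2d^{-2\alpha}\le\zeta_{\rm np}$. For Sobolev groups,

$$
2W\sigma b_k\sqrt{(d_k+\Lambda)/n}\le W^2d^{-2\alpha}+\sigma^2(d_k+\Lambda)/n .
$$

Since $V$ does not depend on $C_3$, condition (3.1) holds once $C_3$ is large enough in terms of $\alpha$ and $\kappa$.

Put $\Gamma=C_3(s_2\zeta_{\rm np}+s\zeta_{\rm sel})$. The tuning table gives

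$$
R_0(\nu^0)\le\Gamma,\qquad R_1(\nu^0)\le2\Gamma,\qquad\eta\le\Gamma,\qquad\min_k\lambda_{1k}\ge\frac{\Gamma}{sW}.
$$

Hence $\Delta_s(\nu^0)\le4\kappa\ell_s^2\Gamma$, and (3.3) holds by the choice of $V$.

*Conclusions.* From here, $C$ may also depend on $\kappa$. Theorems 1 and 2 give (3.4) and $R(\hat\nu)\le C\ell_s^2\Gamma$. Every Sobolev group has $\lambda_{0k}\ge\Gamma/s$, so at most $C\ell_s^2s$ of them are selected.

Because $\zeta_{\rm np}\le W^2+\sigma^2/n\le n\zeta_{\rm sel}$, each stage makes at most $C\ell_s^2sn$ moves. Except on a further event of probability at most $\delta/4$, we have $\|\varepsilon\|_n^2\le C\sigma^2\Lambda$. Then

$$
\|y\|_n^2\le2s^2W^2+C\sigma^2\Lambda\le Cn\eta,
$$

so $K\le C\log(2n)$. Each pass solves $O(g^2)$ convex programs, which gives the stated count. The three failure probabilities sum to less than $\delta$. ∎

### B.4 Proof of Proposition 2

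Put $\omega=\sqrt{\lambda_0}/2$. Let $x_1$ be uniform on $[-1,1]$. Let $x_2$ equal $x_1$ with probability $1-\omega$, and let it be an independent uniform draw otherwise. This transition is reversible and positive semidefinite. We have

$$
\|f^0\|^2=\frac{2\omega}3,\qquad\operatorname E[f^0\mid x_1]=\omega x_1,\qquad\operatorname E[f^0\mid x_2]=-\omega x_2 .
$$

Fix $k\in\{1,2\}$ and condition on the observed values of $x_k$. Then $y=\pm\omega x_k+\tilde\varepsilon$, where $\tilde\varepsilon$ has independent centered entries of variance at most $5$.

Use the projections from the proof of Lemma 3 with $\mathcal B=\{k\}$, and put $z=(I-\Pi)\tilde\varepsilon$. Second moments give

$$
\operatorname E\|\Pi\tilde\varepsilon\|_n\le\sqrt{5d_k/n},\qquad\operatorname E\sum_{j\ge0}2^{-\alpha j}\|\Pi_{kj}z\|_n\le C\sqrt{d_k/n}.
$$

Combine Markov's inequality, the deterministic bound (B.1), and (3.1) with $C_0$ large. With probability at least $0.9$, for both $k$ and all $h\in\mathcal F_k$,

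$$
2|\langle y,h(x_k)\rangle_n|\le2\sqrt{\lambda_0}\,\|h\|_n+\lambda_1J_k(h).
$$

For $h\ne0$, it follows that

$$
F(he_k)-F(0)\ge\big(\|h\|_n-\sqrt{\lambda_0}\big)^2\ge0 .
$$

Summing the same correlation bound over the two components of any $\nu$ shows that the convex objective at $\nu$ exceeds its value at zero by at least $\|f_\nu\|_n^2$. ∎
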